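# Polynomial Displacement Laws for Products of Finitely Many Projections and Anchored Methods with Long Gaps in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along $w$ successive projections in a Hilbert space, the squared displacement is at most $w$ times the sum of the squared steps. The best such factor is studied when only $N\ge3$ sets are used, in an arbitrary order. For closed convex sets it is $O(w^\theta)$ for every $\theta>1-2/N$. For large $w$, it is at least a fixed positive power of $w$ already for three linear subspaces, and at least $w^{1-O(\log\log N/\log N)}$ for $N$ subspaces. These results are applied to Halpern's projection method with anchoring parameter $1/(n+1)$ and variable weights, for $N\ge2$ closed convex sets with a common point. The method converges strongly if, from time $n$, every set receives unit weight within $o(n^{N/(2N-2)})$ steps. The critical gap exponent for a residual rate that is uniform in the data exceeds $1/2$, is less than $1$ for $N\ge4$, and tends to $1/2$ as $N\to\infty$.

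## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space and $C_1,\dots,C_N$ are nonempty closed convex subsets of it. Write $P_i$ for the metric projection onto $C_i$, and put
$$d_i(x)=\|x-P_ix\|,\qquad r(x)=\max_i d_i(x).$$
If $\Omega=\bigcap_iC_i\neq\emptyset$, the best approximation problem is to find $P_\Omega u$ for a given $u\in\mathscr H$.

In 1967, Halpern [2] introduced the anchored iteration for one nonexpansive mapping. In 1996, Bauschke [3] extended it to a finite family used in cyclic order. Related methods allow orders with bounded gaps; see [4].

In 2024, Suwannaut [1] proposed an anchored subgradient extragradient method in which inverse strongly monotone mappings $\mathscr E_i$ are combined with variable weights $b_n^i$. Take $\mathscr E_i=I-P_i$ and step size one, and let the other mappings and constraints be trivial. After renaming the parameters, that method has the form
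$$y_n=x_n+\sum_{i=1}^Nb_n^i(P_ix_n-x_n),\qquad x_{n+1}=\varepsilon_nu+(1-\varepsilon_n)y_n,\qquad n\ge1,\tag{1}$$
where $b_n^i\ge0$ and $\sum_ib_n^i\le1$. In this paper, $\varepsilon_n=1/(n+1)$.

Theorem 12 of [1] does not restrict how small the weights may become. Some restriction is needed. If $C_1=\mathbb R$, $C_2=\{0\}$, $u=1$ and the weights of $C_2$ are summable, then $x_n\to1\notin\Omega$. This raises the question of how long a set may be neglected.

**Definition 1.** Let $\{g_n\}$ be a nondecreasing sequence of positive integers. The weights have *gaps at most* $g_n$ if $\sum_{j=n}^{n+g_n-1}b_j^i\ge1$ for all $n$ and $i$.

While one set is neglected, the other projections can carry the iterate away from it. The basic quantity is therefore the least constant $\Lambda_N(w)$ such that
$$\|x_w-x_0\|^2\le\Lambda_N(w)\sum_{j=1}^w\|x_j-x_{j-1}\|^2,\qquad x_j=P_{i_j}x_{j-1},\tag{2}$$
for all Hilbert spaces, all families of $N$ sets, all orders and all initial points. For linear subspaces the sum equals $\|x_0\|^2-\|x_w\|^2$. The Cauchy–Schwarz inequality gives $\Lambda_N(w)\le w$, which leads to the gap condition $g_n=o(\sqrt n)$.

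Inequality (2) is also the quantitative form of a classical problem. In 1965, Amemiya and Ando [5] proved that arbitrary products of finitely many orthogonal projections converge weakly. A bound in (2) independent of $w$ would give norm convergence. In 1995, Sakai [6] obtained norm convergence for orders with bounded gaps; see [11] for recent conditions on the order. In 2009, Kirchheim, Kopecká and Müller [7] studied estimates of the type (2) for lines. Then Paszkiewicz [8], for five subspaces, and Kopecká and Müller [9], for three, showed that norm convergence can fail; see also [10]. Hence $\Lambda_3(w)\to\infty$. Those constructions use a new and much higher power of a product for each small rotation. To the author's knowledge, neither a polynomial lower bound nor a power saving over $w$ has been published.

In this paper, both are proved.

* For $N\ge2$ and every $\theta>1-2/N$, one has $\Lambda_N(w)=O(w^\theta)$ (Theorem 7).
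* There is $c>0$ such that $\Lambda_3(w)\ge w^c$ for all large $w$. For large $N$, one has $\Lambda_N(w)\ge w^{1-O(\log\log N/\log N)}$ for all $w\ge w_0(N)$. Both bounds come from finite-dimensional linear subspaces (Theorems 13 and 14).
* If $N\ge2$, $\Omega\ne\emptyset$ and $g_n=o(n^{N/(2N-2)})$, then (1) converges strongly, with an explicit rate for the mean squared residual (Theorem 8). The critical gap exponent for a uniform rate is less than $1$ for $N\ge4$ and tends to $1/2$ (Corollary 16).

The lower bound alternates two operations. The first turns a product of projections into a product of reflections. The second takes the $k$th tensor power of a product of reflections and encodes its labels in binary. Together they reduce $T$ labels to $(O(\log T))^k$ labels and lose only $O(1/k)$ in the exponent. For geometrically decreasing $k$, the losses are summable and the final number of subspaces is bounded.

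## 2. Preliminaries

**Definition 2.** A *path* of length $w$ for $C_1,\dots,C_N$ is a sequence
$$x_{j+1}=x_j+\sum_ib_j^i(P_ix_j-x_j)+\xi_j,\qquad 0\le j<w,$$
with $b_j^i\ge0$, $\sum_ib_j^i\le1$ and $\xi_j\in\mathscr H$. Its *energy* is
$$E=\sum_{j,i}b_j^id_i(x_j)^2+\Big(\sum_j\|\xi_j\|\Big)^2 .$$
The path is *pure* if, at every step, $\xi_j=0$ and one weight equals $1$. In that case $E$ is the sum in (2).

The energies of disjoint parts of a path add up to at most $E$. The first lemma compares a path with a point that is close to all the sets, an idea in the spirit of [6].

**Lemma 3.** *Every path satisfies*
$$\|x_w-x_0\|\le\sqrt E+\big(2r(x_0)\sqrt{wE}\big)^{1/2}.$$

*Proof.* Since $\langle x-P_ix,P_iz-P_ix\rangle\le0$, we have
$$\|P_ix-z\|^2\le\|x-z\|^2-d_i(x)^2+2d_i(x)d_i(z).\tag{3}$$
Put $a_j=2r(x_0)\sum_ib_j^id_i(x_j)$. By convexity,
$$\|x_{j+1}-x_0\|\le\|\xi_j\|+(\|x_j-x_0\|^2+a_j)^{1/2}.$$
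Induction gives $\|x_w-x_0\|\le\sum\|\xi_j\|+(\sum a_j)^{1/2}$. Finally, $\sum a_j\le2r(x_0)\sqrt{wE}$ by Cauchy–Schwarz. □

**Lemma 4.** *Let $A\ge1$ and $\theta\ge0$. Suppose that $\|x_w-x_0\|^2\le Aw^\theta E$ for all paths for $N-1$ sets. Then every path for $N$ sets has the following properties.*

*(i) If $\sum_{j<w-1}b_j^i<1$ for some $i$, then $\|x_l-x_0\|^2\le4Aw^\theta E$ for all $l\le w$.*

*(ii) If $\sum_{j<w}b_j^i\ge1$ for all $i$, then $r(x_0)^2\le9Aw^\theta E$.*

*The lemma also holds with "pure path" in place of "path" throughout.*

*Proof.* (i) Put $E_i=\sum_jb_j^id_i(x_j)^2$. The total weight of $i$ is less than $2$, so $\sum_jb_j^id_i(x_j)\le\sqrt{2E_i}$. Absorbing the $i$th terms into $\xi_j$ gives a path for $N-1$ sets with energy at most $3E$. Apply the hypothesis to its initial parts. In a pure path, $i$ can occur only in the last step, whose length is at most $\sqrt E$. So the hypothesis for pure paths suffices in that case.

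(ii) Fix $i$ and take the shortest initial part on which $i$ has total weight at least $1$. It contains a point with $d_i(x_l)^2\le E$, and (i) applies to it. Hence $d_i(x_0)\le\sqrt E+2\sqrt{Aw^\theta E}$. □

**Definition 5.** An *$(N,w,\lambda)$-reversal* consists of a unit vector $e$ and a product $W$ of at most $w$ orthogonal projections onto at most $N$ closed subspaces, such that
$$\langle We,e\rangle\le-1+\lambda .$$

The orbit of $e$ has energy $E=1-\|We\|^2$, and
$$\|We+e\|^2+E=2+2\langle We,e\rangle\le2\lambda.\tag{4}$$
Also $\|We-e\|\ge2-\lambda$. Thus a reversal with $\lambda\le1/2$ shows that $\Lambda_N(w)\ge1/\lambda$. Each subspace may be replaced by the span of the orbit points it produces, so the space may be taken finite-dimensional.

**Lemma 6.** *Let $P$ be the orthogonal projection onto a closed subspace $L$, let $Q=I-P$, and let $y'-y\perp L$. Then, for all $x$,*
$$\|Px-y'\|^2=\|x-y\|^2-\|Q(x-y)\|^2+\operatorname{dist}(y',L)^2.\tag{5}$$
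*Furthermore, let $L_1,\dots,L_N$ be closed subspaces and $\|e\|=1$. Suppose that $y_0=e,y_1,\dots,y_w=-e$ satisfy $y_j-y_{j-1}\perp L_{i_j}$, and put*
$$\mathcal C=\sum_j\big(\|y_j-y_{j-1}\|^2+\operatorname{dist}(y_j,L_{i_j})^2\big).$$
*Then an $(N,w,4\mathcal C)$-reversal exists.*

*Proof.* Identity (5) follows from $Px-y'=P(x-y)-Qy'$. Let $x_0=e$ and $x_j=P_{i_j}x_{j-1}$. Summing (5) gives
$$\|x_w+e\|^2+\sum_j\|Q_{i_j}(x_{j-1}-y_{j-1})\|^2\le\m athcal C.$$
Since $x_{j-1}-x_j=Q_{i_j}(x_{j-1}-y_{j-1})+Q_{i_j}y_j-(y_j-y_{j-1})$, the orbit has energy at most $6\mathcal C$. Now use the equality in (4). □

## 3. Displacement and Strong Convergence Theorems

**Theorem 7.** *(i) For every $N\ge1$ there is $A_N\ge1$ such that every path for $N$ sets satisfies*
$$\|x_w-x_0\|^2\le A_Nw^{1-2/(N+1)}E.$$
*(ii) For $N\ge2$ and $\theta>1-2/N$, one has $\Lambda_N(w)=O(w^\theta)$.*

*Proof.* First, we prove an induction step, valid both for all paths and for pure paths. If an exponent $\theta\in[0,1)$ holds for $N-1$ sets, with constant $A$, then the exponent
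$$\theta'=\frac{1+\theta}{3-\theta}$$
holds for $N$ sets.

We may assume that $E>0$. Cut the path into consecutive blocks, ending a block as soon as every index has total weight at least $1$ on it. The last block may be incomplete. Denote the lengths and energies of the blocks by $w_s$ and $E_s$, and put $M=\lceil w^{(1-\theta)/(3-\theta)}\rceil$.

By Lemma 4(i), Cauchy–Schwarz and concavity, the displacement across the first $m\le M$ blocks is at most
$$\sum_{s\le m}2\sqrt{Aw_s^\theta E_s}\le2\big(AM^{1-\theta}w^\theta E\big)^{1/2}\le2\big(2Aw^{\theta'}E\big)^{1/2}.\tag{6}$$
This settles the case of at most $M$ blocks.

Otherwise the first $M$ blocks are complete, and one of them has $w_s/w+E_s/E\le2/M$. By Lemma 4(ii), its initial point $z$ satisfies $r(z)^2\le36A(w/M)^\theta E/M$. Lemma 3, applied from $z$ onward, yields
$$\|x_w-z\|\le\sqrt E+\big(12\sqrt A\,(w/M)^{(1+\theta)/2}E\big)^{1/2}\le\sqrt E+\big(12\sqrt A\,w^{\theta'}E\big)^{1/2}.$$
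Since (6) bounds $\|z-x_0\|$, the induction step follows. It sends $1-2/t$ to $1-2/(t+1)$, so only the initial cases remain.

For (i), let $N=1$ and omit the index of the set. If $\sum b_j<1$, put $l=w$. Otherwise there is $l$ with $\sum_{j<l}b_j<1$ and $d(x_l)^2\le E$. In both cases $\sum_{j<l}b_jd(x_j)\le\sqrt E$. The inequality $d(x_{j+1})\le(1-b_j)d(x_j)+\|\xi_j\|$ gives $\sum_{j\ge l}b_jd(x_j)\le2\sqrt E$. Hence $\|x_w-x_0\|\le4\sqrt E$.

For (ii), let $N=2$. After deleting repeated projections, the indices alternate. If the remaining length is $w\ge2$, some $1\le l\le w/2$ satisfies
$$r(x_l)^2=\|x_{l+1}-x_l\|^2\le3E/w.$$
Lemma 3 gives $\|x_w-x_l\|\le3\sqrt E$. By induction, $\Lambda_2(w)\le(1+3\log_2w)^2$. Thus every positive exponent holds for two sets. □

**Theorem 8.** *Let $N\ge2$, $\Omega\neq\emptyset$, $v=P_\Omega u$ and $R=\max\{\|u-v\|,\|x_1-v\|\}$. Let $\{x_n\}$ be generated by (1), with $\varepsilon_n=1/(n+1)$ and gaps at most $g_n$. Whenever $g_{2n}\le n$,*
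$$\rho_n:=\frac1n\sum_{j=n}^{2n-1}r(x_j)^2\le63A_{N-1}R^2\,\frac{g_{2n}^{\,2-2/N}}{n}.\tag{7}$$
*If $g_n=o(n^{N/(2N-2)})$, then $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof.* Put $e_j=\sum_ib_j^id_i(x_j)^2$. By (3), $\|y_j-v\|^2\le\|x_j-v\|^2-e_j$. Hence all $x_j$ and $y_j$ lie within distance $R$ of $v$, and
$$\|x_{j+1}-v\|^2\le\varepsilon_jR^2+\|x_j-v\|^2-e_j.$$
It follows that $\sum_{j=n}^{3n-1}e_j\le3R^2$.

The iteration is a path with $\xi_j=\varepsilon_j(u-y_j)$, and $\|\xi_j\|\le2R/n$ for $j\ge n$. Let $g=g_{2n}$. For $n\le j<2n$, Lemma 4(ii) and Theorem 7(i) for $N-1$ sets give
$$r(x_j)^2\le9A_{N-1}g^{1-2/N}\Big(\sum_{l=j}^{j+g-1}e_l+\frac{4R^2g^2}{n^2}\Big).$$
When this is averaged over $j$, each $e_l$ occurs at most $g$ times. Since $g\le n$, we obtain (7).

Now let $g_n=o(n^{N/(2N-2)})$. Then $\rho_n\to0$. Splitting into dyadic blocks shows that the Cesàro means of $r(x_j)^2$ tend to zero.

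Fix $\eta>0$. Every weak cluster point $z$ of a bounded sequence along which $r\to0$ lies in $\Omega$, and so $\langle u-v,z-v\rangle\le0$. Hence there is $\delta>0$ such that
$$\langle u-v,x-v\rangle\le\eta+R^2r(x)^2/\delta^2\qquad\text{whenever }\|x-v\|\le R.$$
Multiply the inequality
$$\|x_{j+1}-v\|^2\le(1-\varepsilon_j)\|x_j-v\|^2+2\varepsilon_j\langle u-v,x_{j+1}-v\rangle$$
by $j+1$ and sum over $j$. This gives
$$(n+1)\|x_{n+1}-v\|^2\le R^2+2n\eta+\frac{2R^2}{\delta^2}\sum_{j=1}^nr(x_{j+1})^2.$$
Therefore $\limsup\|x_n-v\|^2\le2\eta$, and $\eta$ was arbitrary. □

## 4. Examples with Polynomial Displacement

For a sequence $z_0,\dots,z_n$, write
$$p_s=\tfrac12(z_{s-1}+z_s),\qquad q_s=\tfrac12(z_{s-1}-z_s).$$

**Definition 9.** A *flip* is a sequence $z_0=e,z_1,\dots,z_n=-e$, with $\|e\|=1$ and $n$ even, together with labels $a_1,\dots,a_n$ such that
$$\langle q_s,p_t\rangle=0\quad\text{whenever }a_s=a_t.\tag{8}$$
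Its *energy* is $\sum\|q_s\|^2$. A *$(T,n,\epsilon)$-flip* has at most $T$ labels, length at most $n$ and energy at most $\epsilon$.

Taking $s=t$ in (8) shows that every $z_s$ is a unit vector. Since $\sum q_s=e$, the energy is at least the reciprocal of the length. Condition (8) holds for a label if all steps with that label apply the same orthogonal involution.

**Example 10.** For even $n$, take $z_s=(\cos(\pi s/n),\sin(\pi s/n))$ with distinct labels. This is an $(n,n,\pi^2/(4n))$-flip.

The next lemma stores the components removed by the projections, as in the classical unitary dilation [12]. A single shift register would move each stored component up to $w$ times. We use several levels of storage instead, an idea borrowed from Hennie and Stearns [13].

**Lemma 11.** *Suppose that an $(N,w,\lambda)$-reversal exists. Let $m,B$ be positive integers with $B^m\ge w\ge1$. Then an $(N+3m+2,\ 6mw,\ 8mB\lambda)$-flip exists.*

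*Proof.* Let $x_0=e,x_1,\dots$ be the orbit, lying in a space $X$, and put $\gamma_j=x_{j-1}-x_j$. By (4), $\sum\|\gamma_j\|^2\le2\lambda$.

Adjoin to $X$ mutually orthogonal copies of $X$, called cells. For $0\le h\le m$, the cells of level $h$ are indexed by $\mathbb Z^h$, so level $0$ has one cell. Start at $e$ with all cells empty.

For each subspace, let the orthogonal involution
$$(x,y)\mapsto(P_ix+Q_iy,\ P_iy+Q_ix),\qquad Q_i=I-P_i,$$
act on $X$ and the cell of level $0$. For $i=i_j$, it sends $(x_{j-1},0)$ to $(x_j,\gamma_j)$ at energy $\|\gamma_j\|^2/2$.

For $1\le h\le m$, an *$h$-transfer* consists of three involutive permutations of cells:

1. Exchange each cell $a\in\mathbb Z^{h-1}$ with $(a,0)\in\mathbb Z^h$.
2. Apply $(a,t)\mapsto(a,-t)$ on level $h$.
3. Apply $(a,t)\mapsto(a,1-t)$ on level $h$.

The last two together increase $t$ by one. By induction, all cells of positive level with last coordinate $t\le0$ are empty between transfers. Hence an $h$-transfer empties level $h-1$.

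After the $j$th projection step, perform an $h$-transfer for every $h\le m$ with $B^{h-1}\mid j$, in increasing order of $h$. Then level $0$ is empty before the next projection step.

For $h<m$, level $h$ is emptied after every $B$th $h$-transfer, and there are at most $B$ $m$-transfers altogether. Thus, for each $h$, a given $\gamma_j$ lies in level $h-1$ or $h$ during at most $B$ $h$-transfers. The energy of each involution in such a transfer is at most the squared norm stored in these two levels. So the transfers have total energy at most $3mB\sum\|\gamma_j\|^2\le6mB\lambda$.

The final state $z$ is a unit vector with $\langle z,e\rangle\le-1+\lambda$. Add a step from $z$ to $-e$ with a new label, at energy at most $\lambda/2$. If the length is odd, add a zero step with another new label. The length is at most $(3m+1)w+2\le6mw$, and the energy is at most $8mB\lambda$. □

The following lemma is the main step. The exponent $3$ in the length does not depend on $k$.

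**Lemma 12.** *Let $k,\ell$ be positive integers and $S=(4\ell)^k$. If a $(2^\ell,n,\epsilon)$-flip with $\epsilon\le1$ exists, then there is an*
$$\big(S+1,\ \ 2Sn^{k+3},\ \ 2560\,S^2(8\epsilon)^k\big)\text{-reversal}.$$

*Proof.* We may assume that the flip has length exactly $n$, so $\epsilon\ge1/n$.

We use an auxiliary notion. A *split flip* is a sequence from a unit vector $e$ to $-e$, together with label sets $\sigma_s$ of a common size $\kappa$ and vectors $h_{s,c}$ for $c\in\sigma_s$. With $F_{s,c}=q_s/\kappa+h_{s,c}$, we require
$$\sum_{c\in\sigma_s}h_{s,c}=0,\qquad\langle h_{s,c},q_t\rangle=\langle F_{s,c},p_t\rangle=0\quad(c\in\sigma_s\cap\sigma_t).\tag{9}$$
To a split flip we attach the quantities
$$\mathcal E=\sum_s\|q_s\|^2,\qquad G=\sum_{s,c}\|h_{s,c}\|^2,\qquad\Phi=\sum_{s,c}\langle F_{s,c},e\rangle^2.$$

*Step 1. There is a split flip of length $n$, with at most $4\ell$ labels, such that*
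$$\mathcal E\le2\epsilon,\qquad G\le2n^3\epsilon,\qquad\Phi\le8\epsilon.\tag{10}$$

Adjoin new orthonormal vectors $f_0,\dots,f_{n-1}$. Put $f_n=-f_0$ and $\delta=\sqrt{\epsilon/n}$. Replace $z_s$ by $\sqrt{1-\delta^2}\,z_s+\delta f_s$, and use the notation $e,p_s,q_s$ for the new sequence. Its points are unit vectors, and $\mathcal E\le\epsilon+n\delta^2/2\le2\epsilon$.

Write $s\equiv t$ if $s$ and $t$ have the same parity, and put $\phi_t=f_{t-1}+f_t$. Because $n$ is even, the vectors $\phi_t$ of one parity are mutually orthogonal, and $\langle\phi_t,q_s\rangle=0$ for $s\equiv t$. In particular, $\langle q_s,p_t\rangle=0$ still holds if $s\equiv t$ and $a_s=a_t$.

Regard each old label as a binary word $(a_s(1),\dots,a_s(\ell))$, and set
$$\sigma_s=\{(s\bmod2,\ i,\ a_s(i)):1\le i\le\ell\}.$$
We index the elements of $\sigma_s$ by $i$. For $s\equiv t$, put $\mu_{s,i}(t)=0$ if $a_s=a_t$. Otherwise, let $i(s,t)$ be the first position at which $a_s$ and $a_t$ differ, and put
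$$\mu_{s,i}(t)=\langle q_s,p_t\rangle\big(\mathbf 1_{i=i(s,t)}-1/\ell\big).$$
Define
$$h_{s,i}=\delta^{-1}\sum_{t\equiv s}\mu_{s,i}(t)\,\phi_t.$$

Then $\sum_ih_{s,i}=0$. For $t\equiv s$, we have $\langle h_{s,i},q_t\rangle=0$ and $\langle h_{s,i},p_t\rangle=\mu_{s,i}(t)$. Hence, for such $t$, the product $\langle F_{s,i},p_t\rangle$ vanishes unless $a_s\ne a_t$ and $i=i(s,t)$. In that case the $i$th label of $\sigma_s$ is not in $\sigma_t$. This proves (9).

Next, $\sum_i\mu_{s,i}(t)^2\le\|q_s\|^2$, so $G\le n\delta^{-2}\mathcal E\le2n^2\le2n^3\epsilon$. Also $\langle h_{s,i},e\rangle=\pm\mu_{s,i}(t)$ for the unique $t\in\{1,n\}$ with $t\equiv s$. Therefore $\Phi\le4\mathcal E$, and (10) follows.

*Step 2. There is a split flip of length $n^k$, with at most $S$ labels, such that*
$$\mathcal E\le(2\epsilon)^k,\qquad G\le n^3(8\epsilon)^k.\tag{11}$$

Take two split flips, and mark the data of the second by primes. Replace step $s$ of the first by the sequence
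$$p_s\otimes e'+q_s\otimes z'_j,\qquad0\le j\le n'.$$
It runs from $z_{s-1}\otimes e'$ to $z_s\otimes e'$. Step $(s,j)$ of the resulting sequence has
$$p''_{sj}=p_s\otimes e'+q_s\otimes p'_j,\qquad q''_{sj}=q_s\otimes q'_j.$$
Give it the label set $\sigma_s\times\sigma'_j$ and the vectors
$$h''_{sj,cb}=\kappa^{-1}q_s\otimes h'_{j,b}+\langle F'_{j,b},e'\rangle\,h_{s,c}\otimes e'.$$
These vectors sum to zero over $(c,b)$, and
$$F''_{sj,cb}=\kappa^{-1}q_s\otimes F'_{j,b}+\langle F'_{j,b},e'\rangle\,h_{s,c}\otimes e'.$$
If $(c,b)$ is also a label of step $(t,l)$, then (9) for the two factors gives
$$\langle h''_{sj,cb},q''_{tl}\rangle=0,\qquad\langle F''_{sj,cb},p''_{tl}\rangle=\langle F'_{j,b},e'\rangle\langle F_{s,c},p_t\rangle=0.$$
So the product is a split flip. Moreover, $\langle F''_{sj,cb},e\otimes e'\rangle=\langle F_{s,c},e\rangle\langle F'_{j,b},e'\rangle$. Consequently,
$$\mathcal E''=\mathcal E\mathcal E',\qquad\Phi''=\Phi\Phi',\qquad G''\le2\mathcal EG'+2G\Phi'.$$

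Take the split flip of Step 1 as the first factor and its $(k-1)$th power as the second. Then
$$G_k\le4\epsilon\,G_{k-1}+4n^3\epsilon\,(8\epsilon)^{k-1},$$
and (11) follows by induction.

*Step 3. Passage to projections.* Let $Z$ be the space of the split flip in Step 2, and put $D=n^3$. In $Z\oplus Z$, define $L_0=Z\oplus\{0\}$ and
$$L_c=\operatorname{span}\big\{(p_t,0),\ (q_t,q_t/\sqrt D):c\in\sigma_t\big\},\qquad\nu_{s,c}=\Big(-\frac{2F_{s,c}}D,\ \frac{2q_s}{\kappa\sqrt D}\Big).$$
By (9), $\nu_{s,c}\perp L_c$.

A *sweep* starts at $(p_s+\tau q_s,0)$, where $|\tau|\le1$. It adds the vectors $\nu_{s,c}$, $c\in\sigma_s$, one at a time, and then adds $(0,-2q_s/\sqrt D)\perp L_0$. It ends at $(p_s+(\tau-2/D)q_s,0)$. Thus $D$ sweeps lead from $(z_{s-1},0)$ to $(z_s,0)$. Doing this for every $s$ gives a sequence as in Lemma 6, of length at most $2Sn^{k+3}$.

Put $G_s=\sum_c\|h_{s,c}\|^2$. Then
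$$\sum_c\|\nu_{s,c}\|\le\Delta_s:=\frac{4\|q_s\|}{\sqrt D}+\frac{2\sqrt{\kappa G_s}}D,\qquad\Delta_s^2\le\frac{32S}D\Big(\|q_s\|^2+\frac{G_s}D\Big).$$
The initial point of a sweep is within $\|q_s\|/\sqrt D$ of every $L_c$ with $c\in\sigma_s$. Hence each step has length at most $\Delta_s$ and ends within $2\Delta_s$ of its subspace. By (11),
$$\mathcal C\le\sum_s2SD\cdot5\Delta_s^2\le320S^2(\mathcal E+G/D)\le640S^2(8\epsilon)^k.$$
Lemma 6 completes the proof. □

**Theorem 13.** *Let $k\ge256$ be an integer, $N\ge k^{4k}$ and $w\ge k^{k(k+7)}$. Then an $(N,w,w^{-1+34/k})$-reversal exists. In particular,*
$$\Lambda_N(w)\ge w^{1-34/k}.$$

*Proof.* Let $k\ge256$, let $n\ge k^k$ be real, and let $0\le\theta\le1$. Suppose that a $(2^{k^3},n,n^{-\theta})$-flip exists. For $S=(4k^3)^k$ we have
$$2S\le k^{4k}\le n^4,\qquad2560S^28^k\le k^{7k}\le n^7.$$
So Lemma 12 gives a
$$(k^{4k},\ n^{k+7},\ n^{7-k\theta})\text{-reversal}.\tag{12}$$
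Apply Lemma 11 with $m=k$ and $B=\lceil n^{(k+7)/k}\rceil\le n^2$. The resulting flip has at most $k^{4k}+3k+2\le2^{(k/2)^3}$ labels, length at most $\bar n=n^{k+10}$ and energy at most $n^{10-k\theta}$. It is therefore a
$$(2^{(k/2)^3},\ \bar n,\ \bar n^{-(\theta-20/k)})\text{-flip}.\tag{13}$$

We claim that a $(2^{k^3},n,n^{-(1-20/k)})$-flip exists for all integers $k\ge256$ and all real $n\ge k^k$. Use induction on the least integer $J\ge0$ with $n\le2^{(2^Jk)^3}$.

If $J=0$, take Example 10 with an even length in $[n/2,n]$. Its energy is at most $5/n\le n^{-(1-20/k)}$.

If $J>0$, put $n_1=n^{1/(2k+10)}$. Then $\log_2n_1\ge k^2/3\ge2k\log_2(2k)$. The induction hypothesis therefore applies to $(2k,n_1)$ and gives the exponent $1-10/k$. Now (13), with $(2k,n_1)$ in place of $(k,n)$, proves the claim.

Finally, apply (12) with $\theta=1-20/k$ and $n=w^{1/(k+7)}$. The error is $n^{27-k}\le w^{-1+34/k}$. □

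The reduction to three subspaces uses the separation of scales from [8, 9]. Here only a fixed number of scales is needed, so the cost is polynomial.

**Theorem 14.** *There is $c>0$ such that a $(3,w,w^{-c})$-reversal exists for all large $w$. In particular, $\Lambda_3(w)\ge w^c$ for all large $w$.*

*Proof.* By Theorem 13, there is a fixed $T$ such that a $(T,m,m^{-1/2})$-reversal exists for every large integer $m$. Let $P_1,\dots,P_T$ be its projections, acting on $X$, and let $Q_i=I-P_i$. For $1\le i\le T$, put
$$M=m^2,\qquad K=M^{2T+2},\qquad\mu_i=M^{-2i},\qquad\omega_i=K^{-2(T+1-i)},$$
and let $\omega_0=0$. Let $U=\bigoplus_{i=0}^TX$, and define the isometry $J\colon X\to U$ by
$$Jx=\Big(\big(I-\textstyle\sum_i\mu_iQ_i\big)^{1/2}x,\ \sqrt{\mu_1}Q_1x,\ \dots,\ \sqrt{\mu_T}Q_Tx\Big).$$
Identify $U$ with the first summand of $U\oplus U$. The three subspaces are $JX$, $U$ and
$$V=\big\{\big((\sqrt{1-\omega_i}\,\xi_i)_i,\ (\sqrt{\omega_i}\,\xi_i)_i\big):\xi\in U\big\}.$$

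On $U$, the product $P_UP_V$ multiplies coordinate $i$ by $1-\omega_i$. For $1\le j\le T$, let $\Pi_j$ delete the coordinates $i\ge j$. Then, on $U$,
$$\|(P_UP_V)^{K/\omega_j}-\Pi_j\|\le1/K.$$
Moreover, $J^*\Pi_jJ=I-\sum_{i\ge j}\mu_iQ_i$. With $t_j=M^{2j+1}$, comparison with $(I-\mu_jQ_j)^{t_j}$ gives
$$\|(J^*\Pi_jJ)^{t_j}-P_j\|\le t_j\sum_{i>j}\mu_i+\exp(-M)\le3/M.$$
Since $t_j/K\le1/M$, the product $W_j=\big(P_{JX}(P_UP_V)^{K/\omega_j}\big)^{t_j}$ satisfies $\|W_jJ-JP_j\|\le4/M$. Its length is at most $m^a$, where $a$ depends only on $T$.

Replace each $P_j$ in the reversal by $W_j$. All factors are contractions, so the errors add. We obtain a $(3,m^{a+1},m^{-1/2}+4/m)$-reversal. Taking $m=\lfloor w^{1/(a+1)}\rfloor$ finishes the proof. □

We now return to the anchored method.

**Theorem 15.** *Let $0<\theta<1$, and suppose that $(N-1,w,w^{-\theta})$-reversals exist for all large $w$. Let $1/(1+\theta)<\beta<1$. Then, for each large $n$, there are $N$ subspaces of a finite-dimensional space, a unit vector $u=x_1$, and weights in $\{0,1\}$ with gaps at most $g_j=N+\lceil j^\beta\rceil$, such that (1) has $\rho_n=1-o(1)$. The data depend on $n$.*

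*Proof.* Put $w=\lceil n^{1/(1+\theta)}\rceil$ and $\lambda=w^{-\theta}$, so that $n\lambda\le w$. Let $z_0=e,z_1,\dots,z_m$ be the orbit of an $(N-1,w,\lambda)$-reversal with subspaces $L_1,\dots,L_{N-1}$. Take any unused subspace to be the whole space. Let $L_N=e^\perp$ and $u=x_1=e$.

We have $\langle z_1,e\rangle\ge0>\langle z_m,e\rangle$. By (4), some $l\ge1$ therefore satisfies $\operatorname{dist}(z_l,L_N)^2\le2\lambda$.

Form a closed walk from $z_1$ to $z_m$ and back along the orbit. Label each step, in either direction, by the subspace that produced it. Insert a zero step with label $N$ at $z_l$, a zero step with label $i_1$ at $z_1$, and a zero step for each unused subspace. The walk has the following properties:

* It uses every label and has at most $2w+N$ steps.
* Each increment is orthogonal to its subspace.
* The squared distances from the endpoints of the steps to their subspaces sum to at most $4\lambda$.

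Put $n_0=\lceil n/\log n\rceil$ and $p=\lfloor n_0^\beta\rfloor$, so that $w=o(p)$. Extend the walk to length $p$ by appending zero steps with label $i_1$ at $z_1\in L_{i_1}$. Repeat it periodically from time $n_0$, and call its positions $\hat x_j$. In (1), use the cyclic order before time $n_0$ and the labels of this walk afterwards. For large $n$, the gaps are at most $g_j$.

Let $D_j=\|x_j-\hat x_j\|^2$, and let $c_j$ be the squared distance from $\hat x_{j+1}$ to the subspace used at time $j$. Convexity and (5) give
$$(j+1)D_{j+1}\le jD_j+\|e-\hat x_{j+1}\|^2+jc_j.$$
All points lie in the unit ball, and $\|e-z_1\|^2\le2\lambda$. Summing from $n_0$, we find for $n\le j<2n$ that
$$nD_j\le4n_0+4n\lambda+\Big(\frac{2n}p+1\Big)\big(4(2w+N)+8n\lambda\big)=o(n).$$
For all but $o(n)$ of these indices, $\hat x_j=z_1$. At those indices $\|x_j-e\|\to0$ uniformly, and so $\operatorname{dist}(x_j,L_N)\to1$. Since $r(x_j)\le1$, we obtain $\rho_n\to1$. □

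Let $\beta_N$ be the supremum of those $\beta\in(0,1)$ for which $\rho_n\to0$ uniformly over all instances of Theorem 8 with $N$ sets, $R\le1$ and gaps at most $N+\lceil j^\beta\rceil$.

**Corollary 16.** *For every $N\ge4$,*
$$\frac12+\frac1{2N-2}\le\beta_N<1.$$
*Moreover, $\beta_N\le\frac12+O(\log\log N/\log N)$ as $N\to\infty$.*

*Proof.* The lower bound follows from (7). Theorems 14 and 15 give $\beta_N<1$. For large $N$, combine Theorems 13 and 15 with $k=\lfloor\log N/(5\log\log N)\rfloor$, for which $k^{4k}\le N-1$. □

## 5. Conclusion

For each $N\ge3$, the displacement constant of $N$ projections grows polynomially, with an exponent bounded away from both $0$ and $1$:
$$0<\liminf_{w\to\infty}\frac{\log\Lambda_N(w)}{\log w}\le\limsup_{w\to\infty}\frac{\log\Lambda_N(w)}{\log w}\le1-\frac2N .$$
The lower limit tends to $1$ as $N\to\infty$. For the method (1) with $\varepsilon_n=1/(n+1)$, every fixed number of convex sets therefore permits gaps polynomially longer than $\sqrt n$. For uniform residual rates, no gap exponent above $1/2$ works for all $N$.

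The exact exponents are not determined here, and the constant $c$ obtained in Theorem 14 is extremely small. Theorem 15 rules out a uniform rate; it does not assert divergence for a fixed family of sets.
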